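# Minimax Ranking and Selection at Large Scale: One Algorithm for All Distributional Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ranking and selection (R&S) with $k$ alternatives and a budget of $c$ observations per alternative, when both numbers are large. Upper confidence bound (UCB) algorithms are known to keep the probability of correct selection away from zero under a variance bound alone. We determine how small the error can be, and what an algorithm must know to achieve it. For every distributional model with uniformly integrable noise and mild closure properties, the minimax probability of missing the best mean by $\gamma$ or more is $\exp\{-c(I+o(1))\}$. Here $I$ is the least Kullback–Leibler divergence between two members of the model whose means are at least $\gamma$ apart. A single algorithm, whose only inputs are $k$ and the budget, attains this exponent for all such models and all $\gamma$. Under a variance bound, $I$ has a closed form, and we give an explicit UCB algorithm for the indifference-zone formulation. Its error as $k\to\infty$ is minimax up to a factor $e^{3/2}$ and one observation per alternative. Finally, decoupled UCB algorithms can approach the optimal exponent when they are told the model, but none can do so for all models at once.

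## 1. Introduction

Ranking and selection, also called best arm identification, uses noisy observations to find the alternative with the largest mean (Bechhofer 1954). When the number of alternatives $k$ is large, the natural budget is $B=ck$. An algorithm is called sample optimal if, for some fixed $c$, its probability of correct selection (PCS) stays away from zero as $k\to\infty$ (Hong et al. 2022, Zhong and Hong 2022).

Most results in this regime assume Gaussian or sub-Gaussian observations. Li, Fan, and Hong (2025b) removed this assumption for UCB algorithms. If all variances are at most $\sigma^2$ and the best mean leads by $\gamma$, they show that a sample mean plus any non-negative vanishing bonus gives a sample-optimal algorithm. Their argument rests on *decoupling*: the UCB value of an alternative depends only on its own observations.

Sample optimality leaves the accuracy of selection undetermined. The PCS bound in their Theorem 1 never exceeds $\exp\{-\pi^2\sigma^2/(6\gamma^2)\}$, which is about $e^{-164}$ at the parameters of their experiments. Three questions remain.

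1. What is the smallest error that any algorithm can guarantee beyond sub-Gaussianity?
2. Must the algorithm know the distributional model to achieve it?
3. Can a UCB algorithm achieve it?

The second question matters because a user rarely knows a valid moment bound. For fixed $k$ its answer is discouraging: without such a bound, a consistent algorithm cannot even guarantee exponential decay of the error (Kagrecha et al. 2022).

Our main result, Theorem 1, shows that this obstacle disappears at large scale. For a model $\mathcal M$, that is, a set of admissible distributions, define

$$
I(\mathcal M,\gamma)=\inf\{\mathrm{KL}(Q\|P):P,Q\in\mathcal M,\ \mu(Q)\le\mu(P)-\gamma\}, \tag{1}
$$

where $\mu(\cdot)$ is the mean and KL is the Kullback–Leibler divergence. We prove that (1) is the exact minimax error exponent as $k$ and $c$ grow at any relative rate. One algorithm attains it simultaneously for Gaussian, Bernoulli, bounded-variance and infinite-variance models, and for every $\gamma$. No indifference zone (IZ) is needed, since the guarantee covers selection within $\gamma$ of the best under arbitrary means.

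The algorithm spends nearly its whole budget on equal sampling. It then discards an alternative only if it retains many others whose samples look almost the same. At least one of those samples is representative of its source. Losing the best alternative therefore does harm only when its sample imitates an inferior member of the true model, and (1) measures how unlikely this is. The other alternatives take the place of a known moment bound.

We then return to UCB algorithms under the IZ formulation. For bounded variances, Theorem 2 gives an explicit optimal UCB value and a finite-sample guarantee. Theorem 3 shows that decoupling costs nothing in the exponent when the model is known. When it is unknown, a decoupled algorithm that works on all finite-variance problems has exponent zero under Student's $t$ noise.

These results are theoretical. The constants in the model-free algorithm are chosen for short proofs, and its guarantee takes effect only at extremely large $k$ and $c$. We do not determine the exact minimax error at fixed $c$.

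### 1.1. Related Literature

Linear budgets are achieved by median elimination (Even-Dar et al. 2006), knockout tournaments (Hong et al. 2022), sequential halving (Zhao et al. 2023) and explore-first greedy procedures (Li, Fan, and Hong 2025a). Hassidim et al. (2020) obtain a sharp leading constant among elimination algorithms for bounded observations and a given tolerance. These works assume light tails. We borrow from them the use of a long first stage and of halving.

For heavy tails with a known moment bound, see Bubeck et al. (2013), Glynn and Juneja (2018) and Agrawal et al. (2020). For fixed $k$, Degenne (2023), Goldberger (2026) and Li and Wan (2026) establish limits on attaining optimal fixed-budget exponents adaptively. Our result concerns minimax exponents as $k\to\infty$ and does not conflict with theirs.

The closest antecedent of our screening step is universal outlier testing. Li, Nitinawarat, and Veeravalli (2014) seek one anomalous sequence among many identically distributed ones, under non-adaptive sampling. They show that ignorance of the distributions becomes harmless as the number of sequences grows. Testing through empirical distributions goes back to Hoeffding (1965). In our problem all distributions may differ, the target is defined by the mean, and the benchmark includes every adaptive algorithm.

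Section 2 states the problem and the algorithm. Section 3 develops the error bounds, and Section 4 proves minimax optimality. Section 5 treats UCB algorithms, and Section 6 concludes. Proofs are in the E-Companion.

## 2. Problem Statement

### 2.1. Notation and Preliminaries

Alternative $i$ produces i.i.d. observations $X_{i,1},X_{i,2},\dots$ with distribution $P_i$ and mean $\mu_i$, independently of the other alternatives. An algorithm takes at most $B$ observations, possibly adaptively and with randomization, and selects an alternative $i^*$. We write $c=B/k$.

We identify a distribution with its distribution function. Its $u$-quantile is $\inf\{x:P(x)\ge u\}$, and its median is its $1/2$-quantile. In upper bounds we label a best alternative as alternative 1. The algorithm does not know this label.

**Assumption 1.** *The model $\mathcal M$ is a set of distributions on $\mathbb R$ with finite means, such that:*

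*(i) $\omega(L):=\sup_{P\in\mathcal M}\mathrm E_P\big[|X-\mu(P)|\,\mathbf 1\{|X-\mu(P)|>L\}\big]\to0$ as $L\to\infty$;*

*(ii) $\mathcal M$ is closed under weak convergence;*

*(iii) $\mathcal M$ is closed under translations, or its means are bounded.*

**Example 1.** The model $\mathcal M_\sigma$ of all distributions with variance at most $\sigma^2$ satisfies Assumption 1. So does the model defined by a bound on the $p$th absolute central moment, for any $p>1$.

**Example 2.** Every location family with a finite mean satisfies Assumption 1. So do the distributions on $[0,1]$, the Bernoulli distributions, and every finite set of distributions with finite means.

**Definition 1.** For $\gamma>0$, the worst-case error of an algorithm $\mathcal A$ is

$$
\mathrm{err}(\mathcal A)=\sup_{P_1,\dots,P_k\in\mathcal M}\Pr\Big\{\mu_{i^*}\le\max_i\mu_i-\gamma\Big\}.
$$

We write $\mathrm{err}^{\rm IZ}(\mathcal A)$ for the same supremum over configurations in which one mean exceeds all others by at least $\gamma$.

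Thus $\mathrm{err}^{\rm IZ}$ is the worst-case value of $1-\mathrm{PCS}$ under the IZ formulation, and $\mathrm{err}^{\rm IZ}\le\mathrm{err}$. We abbreviate (1) to $I$. It may be infinite.

### 2.2. A Look-Alike Screening Algorithm

Let $D_r=(2r^2+2)^r$, and let $r$ be the largest non-negative integer with $r^8D_r\le\min\{k,c\}$. Set

$$
n=\lfloor(1-1/r)c\rfloor,\qquad m=\Big\lfloor\frac{k}{r^4D_r}\Big\rfloor,\qquad u_\ell=\frac34-\frac1{2\ell}\quad(\ell\ge1).
$$

**Algorithm 1 (Look-Alike Screening, LAS).** *Input: $k$ and $B$.*

1. Take $n$ observations from each alternative. Let $\hat F_i$ be the empirical distribution of alternative $i$ and $M_i$ its median. Let $M$ be the $m$th largest of $M_1,\dots,M_k$.
2. Group the alternatives by their *signatures* $\big(\lfloor r\hat F_i(M+j/r)\rfloor\big)_{j=-r^2,\dots,r^2}$.
3. From each group keep the $m$ alternatives with the largest medians, or the whole group if it has fewer. Call the kept set $S$.
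4. Call the average of $r$ fresh observations a *block*, and set $b=\lfloor(B-kn)/(4328\,r|S|)\rfloor$. In round $\ell=1,2,\dots$, draw $b\ell^5$ blocks from each remaining alternative and compute their empirical quantile at level $(u_\ell+u_{\ell+1})/2$. Keep the half with the largest values, rounding up. Stop when one alternative remains, and select it.

Ties are broken arbitrarily. If $r<2$ or $b=0$, any alternative is selected. This does not occur once $\min\{k,c\}$ is large.

A signature is a non-decreasing sequence in $\{0,\dots,r\}$ of length $2r^2+1$. It is determined by where, if anywhere, it first reaches each of $1,\dots,r$. Hence there are at most $D_r$ groups, and

$$
m\ge r^4,\qquad |S|\le k/r^4,\qquad b\ge\lfloor cr^2/4328\rfloor. \tag{2}
$$

## 3. Error Analysis

### 3.1. A Bound for All Algorithms

We begin with a standard change-of-measure bound. It applies even to algorithms that know $\mathcal M$ and $\gamma$. Let $h$ be the binary entropy function.

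**Lemma 1.** *For every algorithm $\mathcal A$, every $k\ge2$ and every $B$,*

$$
\mathrm{err}^{\rm IZ}(\mathcal A)\ge\exp\Big\{-\frac{k}{k-1}\big(cI+h(1/k)\big)\Big\}.
$$

### 3.2. The Screening Stage

Let $P\in\mathcal M$ and $\delta>0$. Call a distribution $G$ *$\delta$-misleading for $P$* if some $Q\in\mathcal M$ satisfies $\mu(Q)\le\mu(P)-\gamma+\delta$ and

$$
Q(x-\delta)-\delta\le G(x)\le Q(x+\delta)+\delta\quad\text{whenever }|x-\mu(P)|\le1/\delta. \tag{3}
$$

The next lemma is a version of Sanov's bound that is uniform over the model.

**Lemma 2.** *Under Assumption 1, $I>0$. For every $J<I$ there are $\delta\in(0,\gamma)$ and $n_0$ with the following property. For all $P\in\mathcal M$ and $n\ge n_0$, the empirical distribution of $n$ observations from $P$ is $\delta$-misleading for $P$ with probability at most $e^{-nJ}$.*

LAS knows neither $\mathcal M$ nor $\delta$, so it cannot test for this event. The key observation is that it does not need to.

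**Lemma 3.** *Let $0<J<I$, and take $\delta$ from Lemma 2. If $\min\{k,c\}$ is large enough, then for all $P_1,\dots,P_k\in\mathcal M$,*

$$
\Pr\Big\{\max_{i\in S}\mu_i\le\mu_1-\gamma+\delta\Big\}\le2e^{-nJ}+e^{-r^2n}.
$$

### 3.3. The Final Stage

The set $S$ may still be exponentially large in $c$, so a union bound over $S$ is too weak. Median elimination avoids the union bound, but needs a rate of concentration that Assumption 1 does not provide. Step 4 therefore lets the quantile *level* drift from round to round, which requires no such rate.

**Lemma 4.** *LAS uses at most $B$ observations. Under Assumption 1, for every $\delta>0$ and all large enough $\min\{k,c\}$, uniformly over configurations,*

$$
\Pr\Big\{\mu_{i^*}<\max_{i\in S}\mu_i-\delta\ \Big|\ \text{Steps 1–3}\Big\}\le\frac{3}{e^{b/32}-1}.
$$

## 4. Minimax Optimality of Look-Alike Screening

Combining these lemmas gives the main result.

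**Theorem 1 (Minimax Optimality for All Models).** *Let $\mathcal M$ satisfy Assumption 1 and let $\gamma>0$. For every $J<I(\mathcal M,\gamma)$ there is $c_0$ such that*

$$
\mathrm{err}(\mathrm{LAS})\le e^{-cJ}\qquad\text{whenever }\min\{k,c\}\ge c_0.
$$

*Consequently, as $\min\{k,c\}\to\infty$, the three quantities*

$$
-\frac1c\log\mathrm{err}(\mathrm{LAS}),\qquad-\frac1c\log\inf_{\mathcal A}\mathrm{err}(\mathcal A),\qquad-\frac1c\log\inf_{\mathcal A}\mathrm{err}^{\rm IZ}(\mathcal A)
$$

*all converge to $I(\mathcal M,\gamma)$. The infima range over all algorithms, including those that know $\mathcal M$ and $\gamma$.*

Theorem 1 has several consequences.

- Since $c_0$ does not depend on $k$, LAS is sample optimal under the IZ formulation, and its PCS tends to one as $c$ grows. This holds even with infinite variances.
- If $I<\infty$, the least budget that guarantees error $\alpha$ is $(1+o(1))\,k\log(1/\alpha)/I$ as $k\to\infty$ and $\alpha\to0$. This holds with or without an indifference zone.
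- Take $\mathcal M=\{P,Q\}$, with $P$ for the best alternative and $Q$ for all others. On this *slippage configuration*, LAS matches the exponent $\mathrm{KL}(Q\|P)$ of an oracle that knows both distributions.

For the normal location family, $I=\gamma^2/(2\sigma^2)$. For Pareto and lognormal location families, $I=\infty$, because a downward shift puts mass below the original support. For Student's $t$ it is finite. This agrees with the experiments of Li, Fan, and Hong (2025b), in which $t$ noise was generally the hardest of these three heavy-tailed families.

## 5. Extensions and Discussions

We now ask what UCB algorithms can achieve under the IZ formulation. A *decoupled UCB algorithm* first observes each alternative once. It then repeatedly samples the alternative with the largest value $U_i(n_i)\in[-\infty,\infty]$, where $n_i$ is the current sample size. Here $U_i(n)$ is a function of $X_{i,1},\dots,X_{i,n}$ that is the same for all $i$ and may depend on $k$ and $B$. Ties are broken by i.i.d. uniform priorities drawn in advance. After $B$ observations, the most sampled alternative is selected.

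We use the boundary-crossing argument of Li, Fan, and Hong (2025b). Let $T_i=\inf\{n\ge1:U_i(n)<\mu_1\}$. If $T_1=\infty$, each alternative $i\ge2$ receives at most $T_i$ observations, and alternative 1 receives the rest. Hence

$$
1-\mathrm{PCS}\le\Pr\{T_1<\infty\}+\Pr\Big\{\max_{i\ge2}T_i+\sum_{i\ge2}T_i\ge B\Big\}. \tag{4}
$$

### 5.1. An Optimal UCB Algorithm under Bounded Variances

Consider $\mathcal M_\sigma$, and define

$$
a=\sqrt{\sigma^2+\gamma^2/4},\qquad\rho=\frac{\gamma}{2a},\qquad\lambda=\log\frac{1+\rho}{1-\rho},
$$

$$
\kappa_1=\frac{\lambda\coth\lambda-1}{2},\qquad\kappa_2=\frac12\Big(\cosh\lambda-\frac{\lambda}{\sinh\lambda}\Big).
$$

Both $\kappa_1$ and $\kappa_2$ are positive. Let $g(y)=-\lambda y+\kappa_1(1-y^2)$. Let $[y]$ be the point nearest to $y$ in the interval $[-\lambda/(2\kappa_1),\ \sinh\lambda/(2\kappa_2)]$. Define the score

$$
\psi(x)=g\big([\rho+x/a]\big).
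$$

**Lemma 5.** *The score $\psi$ is bounded, continuous and non-increasing, with $\sup\psi\le\rho\lambda+3/2$. If $\mathrm E[\xi]=0$ and $\mathrm E[\xi^2]\le\sigma^2$, then*

$$
\mathrm E\big[e^{\psi(\xi)}\big]\le1\qquad\text{and}\qquad\mathrm E[\psi(\xi-\Delta)]\ge\rho\lambda\quad\text{for all }\Delta\ge\gamma.
$$

For a threshold $A$, and with $\inf\emptyset=\infty$, define

$$
U_i(n)=\inf\Big\{u:\sum_{j=1}^n\psi(X_{i,j}-u)>A\Big\}. \tag{5}
$$

This construction follows Huber (1965), Catoni (2012) and Wang and Ramdas (2023). Our score is chosen so that both expectation bounds in Lemma 5 are tight for the least favorable pair. As $\gamma/\sigma\to0$, the inequality behind it reduces to $e^{x-x^2/6}\le1+x+x^2/3$, used by Delyon (2009).

**Theorem 2 (Minimax UCB under Bounded Variances).** *For the model $\mathcal M_\sigma$,*

$$
I=\rho\lambda=\frac{2\gamma}{\sqrt{\gamma^2+4\sigma^2}}\operatorname{arsinh}\frac{\gamma}{2\sigma}. \tag{6}
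$$

*Let $B\ge k\ge16$, $A=(1-k^{-1/4})cI-I-3/2$ and $w=\sup\psi-\inf\psi$. The UCB algorithm with values (5) satisfies*

$$
\mathrm{err}^{\rm IZ}(\mathrm{UCB})\le e^{-A}+k\exp\Big\{-\frac{c\sqrt k\,I^2}{8w^2}\Big\}. \tag{7}
$$

*In particular, for every fixed $c\ge1$,*

$$
e^{-cI}\le\liminf_{k\to\infty}\inf_{\mathcal A}\mathrm{err}^{\rm IZ}(\mathcal A)\le\limsup_{k\to\infty}\mathrm{err}^{\rm IZ}(\mathrm{UCB})\le e^{3/2}e^{-(c-1)I}.
$$

That two-point distributions minimize the divergence under given means and variances is known (Nishiyama and Sason 2020). The new content of Theorem 2 is that this minimum governs selection and is attained by a UCB algorithm.

Formula (6) gives the exact price of leaving the normal model:

$$
I=\frac{\gamma^2}{2\sigma^2}\Big(1-\frac{\gamma^2}{6\sigma^2}+O(\gamma^4/\sigma^4)\Big).
$$

At $\gamma/\sigma=0.1$, the loss in the exponent is below $0.2\%$. At this ratio and as $k\to\infty$, no algorithm guarantees a PCS of $95\%$ with $600$ observations per alternative, while (5) does so with $902$.

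### 5.2. On Decoupled UCB Algorithms

The values (5) use $\sigma$ and $\gamma$, whereas LAS uses neither. The next theorem shows that a decoupled algorithm needs information about the model.

Let $e_{k,c}(P,Q)$ be the error probability with budget $ck$ when one uniformly chosen alternative has distribution $P$ and the rest have distribution $Q$, where $\mu(P)>\mu(Q)$.

**Theorem 3 (Power and Limits of Decoupling).**

*(a) Let $\mathcal M$ satisfy Assumption 1, and let $\gamma>0$ and $J<I(\mathcal M,\gamma)$. Some decoupled UCB algorithm, depending on $\mathcal M$, $\gamma$ and $J$, has $\mathrm{err}^{\rm IZ}\le e^{-cJ}$ whenever $\min\{k,c\}$ is large enough.*

*(b) Consider a decoupled UCB algorithm, with any final selection rule. Suppose that*

$$
\limsup_{c\to\infty}\limsup_{k\to\infty}e_{k,c}<1/3
$$

*on every slippage configuration with finite variances. Let $P$ be Student's $t$ distribution with $\nu>2$ degrees of freedom, and let $R$ be $P$ shifted down by any $\gamma>0$. Then*

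$$
\lim_{c\to\infty}-\frac1c\log\liminf_{k\to\infty}e_{k,c}(P,R)=0.
$$

On the configuration in part (b), LAS has the positive exponent $\mathrm{KL}(R\|P)$. Thus no decoupled UCB algorithm has the property in Theorem 1, whatever robust estimator it uses.

## 6. Concluding Remarks

In large-scale R&S, the minimax error exponent is the smallest divergence between two admissible distributions whose means are at least $\gamma$ apart. An algorithm can reach it by knowing the model or by comparing the empirical distributions of different alternatives. A decoupled UCB algorithm without the model can do neither.

Two problems remain open. One is the exact minimax error at fixed $c$. The other is to reduce $c_0$ enough to make model-free screening practical.

---

# E-Companion

## EC.1. Proofs

Write $\mathrm{kl}(x,y)$ for the divergence between Bernoulli distributions with means $x$ and $y$. We use four standard facts.

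- **(F1)** If two configurations $\nu,\nu'$ differ only at alternative $i$, then every event $E$ determined by an algorithm's run satisfies $\mathrm{kl}(\Pr_\nu E,\Pr_{\nu'}E)\le\mathrm E_\nu[n_i]\,\mathrm{KL}(\nu_i\|\nu_i')$. Here $n_i$ is the final sample size (Garivier et al. 2019).
- **(F2)** On an alphabet of size $d$, the empirical distribution of $n$ draws from $P$ lies in a set $\Gamma$ with probability at most $(n+1)^d\exp\{-n\inf_{G\in\Gamma}\mathrm{KL}(G\|P)\}$ (Cover and Thomas 2006, Chapter 11).
- **(F3)** KL is jointly lower semicontinuous under weak convergence. Also, $\mathrm{KL}(Q\|P)\ge\mathrm E_Q[f]-\log\mathrm E_P[e^f]$ for bounded measurable $f$ (Dupuis and Ellis 1997, Lemma 1.4.3).
- **(F4)** The empirical distribution $\hat F$ of $n$ draws from $P$ satisfies $\Pr\{\|\hat F-P\|_\infty>\varepsilon\}\le2e^{-2n\varepsilon^2}$ (Massart 1990).

### EC.1.1. Proof of Lemma 1

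Take $P,Q\in\mathcal M$ with $\mu(Q)\le\mu(P)-\gamma$ and $\mathrm{KL}(Q\|P)<\infty$. If there is no such pair, the claim is trivial.

Let $x_i$ be the probability of selecting $i$ when all alternatives have distribution $Q$. Let $y_i$ be that probability after alternative $i$ is changed to $P$, and let $\bar y$ be the average of the $y_i$. The $x_i$ average to $1/k$. Averaging (F1) over $i$ and using the joint convexity of kl gives

$$
c\,\mathrm{KL}(Q\|P)\ge\mathrm{kl}(1/k,\bar y)\ge\Big(1-\frac1k\Big)\log\frac1{1-\bar y}-h(1/k).
$$

Each changed configuration satisfies the IZ condition, so $\mathrm{err}^{\rm IZ}\ge1-\bar y$. Optimizing over $(P,Q)$ finishes the proof. ∎

### EC.1.2. Proof of Lemma 2

By Assumption 1(i)–(ii), any sequence in $\mathcal M$ with bounded means has a subsequence converging weakly to a member of $\mathcal M$, and the means converge along it.

For an integer $s$, let $\pi_s(x)=\max\{-s,\min\{s,\lceil sx\rceil/s\}\}$. Given $P$ and any distribution $G$, let $G^{(s)}$ be the law of $\pi_s(X-\mu(P))$ for $X\sim G$. It has at most $2s^2+1$ atoms, and

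$$
G^{(s)}(x)=G\big(\mu(P)+\lfloor sx\rfloor/s\big),\qquad-s\le x<s. \tag{EC.1}
$$

Let $I_s$ be the infimum of $\mathrm{KL}(G^{(s)}\|P^{(s)})$ over all $P\in\mathcal M$ and all $G$ that are $1/s$-misleading for $P$. By (F2), the probability in the lemma, with $\delta=1/s$, is at most $(n+1)^{2s^2+1}e^{-nI_s}$. It therefore suffices to show that $\liminf_sI_s\ge I$.

Suppose that $\mathrm{KL}(G_s^{(s)}\|P_s^{(s)})\le K<\infty$ along a subsequence, where $G_s$ is $1/s$-misleading for $P_s$ with witness $Q_s$. If $\mathcal M$ is closed under translations, translate each triple so that $\mu(P_s)=0$. In either case of Assumption 1(iii), the means $\mu(P_s)$ are now bounded. We may thus assume that $P_s\to P\in\mathcal M$. Then $P_s^{(s)}$ converges weakly to $P$ translated by $-\mu(P)$.

Suppose that $\mu(Q_s)\to-\infty$ along a further subsequence. The centered distributions are tight, so (3) and (EC.1) give $G_s^{(s)}(x)\to1$ for every $x$. Data processing for the event $(-\infty,x]$ gives

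$$
K\ge G_s^{(s)}(x)\log\frac1{P_s^{(s)}(x)}-\log2.
$$

Letting $s\to\infty$ and then $x\to-\infty$ yields a contradiction.

Hence the means $\mu(Q_s)$ are bounded, and we may assume that $Q_s\to Q\in\mathcal M$ with $\mu(Q)\le\mu(P)-\gamma$. By (3) and (EC.1), $G_s^{(s)}$ converges weakly to $Q$ translated by $-\mu(P)$. Now (F3) gives $I\le\mathrm{KL}(Q\|P)\le K$, as required.

The same argument without rounding shows that a finite infimum in (1) is attained. The attaining pair has different means, so $I>0$. ∎

### EC.1.3. Proof of Lemma 3

Choose $L$ such that $\Pr_P\{|X-\mu(P)|>L\}\le e^{-2J}/4$ for all $P\in\mathcal M$. Take $\min\{k,c\}$ large enough that $n\ge n_0$ and $r\ge\max\{4,\,L+2/\delta\}$. Call alternative $i$ *typical* if $\|\hat F_i-P_i\|_\infty\le1/r$. We exclude three events.

*At least $m$ alternatives are not typical.* By (F4) and independence, this has probability at most

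$$
\binom km\big(2e^{-2n/r^2}\big)^m\le\Big(\frac{2ek}{m}e^{-2n/r^2}\Big)^m.
$$

We have $k/m\le2r^4D_r\le2c/r^4$. For large $r$, it follows that $2ek/m\le n/r^2\le e^{n/r^2}$. The probability is then at most $e^{-mn/r^2}\le e^{-r^2n}$, by (2).

*The median $M_1$ is below $\mu_1-L$.* At least half the observations of alternative 1 must then be below $\mu_1-L$. This has probability at most $2^n(e^{-2J}/4)^{n/2}=e^{-nJ}$.

*The distribution $\hat F_1$ is $\delta$-misleading for $P_1$.* By Lemma 2, this has probability at most $e^{-nJ}$.

Suppose that none of these events occurs. If $1\in S$, we are done, because $\delta<\gamma$. Otherwise $S$ contains $m$ alternatives that share the signature of alternative 1 and have medians at least $M_1$. Hence $M\ge M_1\ge\mu_1-L$.

A typical alternative $i$ has $\hat F_i(\mu_i+L)\ge3/4-1/r\ge1/2$, so $M_i\le\mu_1+L$. One of the $m$ alternatives with the largest medians is typical. Therefore $|M-\mu_1|\le L$.

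One of the $m$ kept alternatives sharing the signature of alternative 1 is also typical. Call it $j$. At every point of the signature grid,

$$
|\hat F_1-P_j|\le|\hat F_1-\hat F_j|+|\hat F_j-P_j|\le2/r\le\delta.
$$

The grid has spacing $1/r\le\delta$ and spans $[M-r,M+r]$, which contains $[\mu_1-1/\delta,\mu_1+1/\delta]$. By monotonicity, (3) holds with $G=\hat F_1$, $P=P_1$ and $Q=P_j$. Since $\hat F_1$ is not $\delta$-misleading, we must have $\mu_j>\mu_1-\gamma+\delta$. As $j\in S$, the claim follows. ∎

### EC.1.4. Proof of Lemma 4

Condition on Steps 1–3. Let $S_\ell$ be the set entering round $\ell$. If that round is played, then $2\le|S_\ell|=\lceil2^{1-\ell}|S|\rceil\le2^{2-\ell}|S|$. Since $\sum_{\ell\ge1}\ell^52^{-\ell}=1082$, Step 4 uses at most $4328\,rb|S|\le B-kn$ observations.

Let $q_i$ be the quantile function of a block from alternative $i$, and let $\hat q_i$ be the empirical quantile computed in round $\ell$. The level used lies at distance $\varepsilon_\ell=1/(4\ell(\ell+1))$ from both $u_\ell$ and $u_{\ell+1}$. Given earlier rounds, Hoeffding's inequality bounds each of $\Pr\{\hat q_i<q_i(u_\ell)\}$ and $\Pr\{\hat q_i>q_i(u_{\ell+1})\}$ by

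$$
\exp(-2b\ell^5\varepsilon_\ell^2)\le e^{-b\ell/32}.
$$

Let $v_\ell=\max_{i\in S_\ell}q_i(u_\ell)$, attained at $i_\ell$. If $v_{\ell+1}<v_\ell$, then $i_\ell$ was discarded. In that case either $\hat q_{i_\ell}<v_\ell$, or every kept $i$ has $\hat q_i\ge v_\ell>q_i(u_{\ell+1})$. The second possibility involves at least half of $S_\ell$, so Markov's inequality bounds its probability by $2e^{-b\ell/32}$.

Summing over rounds, with probability at least $1-3/(e^{b/32}-1)$ the sequence $v_\ell$ never decreases. Since $u_1=1/4$ and $u_\ell<3/4$, this gives

$$
q_{i^*}(3/4)\ge\max_{i\in S}q_i(1/4). \tag{EC.2}
$$

Finally, splitting the centered observations at level $L$ shows that a block $Y$ from alternative $i$ satisfies $\mathrm E|Y-\mu_i|\le L/\sqrt r+2\omega(L)$. For large $r$ we therefore have $\Pr\{|Y-\mu_i|>\delta/2\}<1/4$, uniformly over $\mathcal M$. Both quartiles of $Y$ are then within $\delta/2$ of $\mu_i$, and (EC.2) implies $\mu_{i^*}\ge\max_{i\in S}\mu_i-\delta$. ∎

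### EC.1.5. Proof of Theorem 1

Choose a positive $J'\in(J,I)$, and take $\delta$ from Lemma 2 for $J'$. Outside the events in Lemmas 3 and 4, we have $\mu_{i^*}>\mu_1-\gamma$. By (2),

$$
\mathrm{err}(\mathrm{LAS})\le2e^{-nJ'}+e^{-r^2n}+\frac{3}{\exp\{\lfloor cr^2/4328\rfloor/32\}-1}.
$$

As $\min\{k,c\}\to\infty$, we have $r\to\infty$ and $n/c\to1$. The right side is therefore eventually at most $e^{-cJ}$. The three limits follow from Lemma 1 and

$$
\inf_{\mathcal A}\mathrm{err}^{\rm IZ}(\mathcal A)\le\inf_{\mathcal A}\mathrm{err}(\mathcal A)\le\mathrm{err}(\mathrm{LAS}).\qquad∎
$$

### EC.1.6. Proof of Lemma 5

Let $p(y)=\cosh\lambda-y\sinh\lambda+\kappa_2(y^2-1)$. Direct substitution gives

$$
p(\pm1)=e^{g(\pm1)}=e^{\mp\lambda},\qquad p'(\pm1)=g'(\pm1)e^{g(\pm1)}=\pm\Big(e^{\mp\lambda}-\frac{\lambda}{\sinh\lambda}\Big).
$$

Thus $\phi=pe^{-g}$ satisfies $\phi(\pm1)=1$ and $\phi'(\pm1)=0$. The sign of $\phi'$ is that of $p'-pg'$, a cubic with leading coefficient $2\kappa_1\kappa_2>0$. By Rolle's theorem, its third root lies in $(-1,1)$. Hence $\pm1$ are the global minimizers of $\phi$, and $e^g\le p$ everywhere.

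The left endpoint of the clipping interval maximizes the concave quadratic $g$. The right endpoint minimizes the convex quadratic $p$. Consequently $g([y])$ is bounded, continuous and non-increasing, and

$$
g(y)\le g([y])\le\log p([y])\le\log p(y).
$$

The variables $Y_\pm=\pm\rho+\xi/a$ have means $\pm\rho$ and second moments at most $\rho^2+\sigma^2/a^2=1$. Since $\rho=\tanh(\lambda/2)$,

$$
\mathrm E[e^{\psi(\xi)}]\le\mathrm E[p(Y_+)]\le\cosh\lambda-\rho\sinh\lambda=1.
$$

Since $\gamma/a=2\rho$, every $\Delta\ge\gamma$ satisfies

$$
\mathrm E[\psi(\xi-\Delta)]\ge\mathrm E[\psi(\xi-\gamma)]\ge\mathrm E[g(Y_-)]\ge\rho\lambda.
$$

It remains to bound $\sup\psi$. Put $\Lambda=\coth\lambda-1/\lambda$, so that

$$
\sup\psi=\kappa_1+\frac{\lambda^2}{4\kappa_1}=\frac12\Big(\lambda\Lambda+\frac{\lambda}{\Lambda}\Big).
$$

The ratio $\Lambda/\lambda=\sum_{j\ge1}2/(\lambda^2+\pi^2j^2)$ decreases in $\lambda$. Hence $1-\Lambda^2-2\Lambda/\lambda=\Lambda'\le\Lambda/\lambda$, which rearranges to $\lambda/\Lambda\le3+\lambda\Lambda$. Also $\Lambda\le\coth\lambda-1/\sinh\lambda=\rho$. Therefore $\sup\psi\le3/2+\rho\lambda$. ∎

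### EC.1.7. Proof of Theorem 2

Lemma 5 and (F3), with $f(x)=\psi(x-\mu(P))$, give $I\ge\rho\lambda$. Conversely, let $P$ put mass $(1\pm\rho)/2$ at $\pm a$, and let $Q$ be its reflection. Both have variance $\sigma^2$, their means differ by $\gamma$, and $\mathrm{KL}(Q\|P)=\rho\lambda$. This proves (6).

For (7) we may assume $A>0$. Put $\varepsilon=k^{-1/4}$, so that $\varepsilon B\ge8c$ and $A+\sup\psi\le(1-\varepsilon)cI$. Because $\psi$ is continuous and non-increasing, $T_i$ is the first $n$ with $\sum_{j\le n}\psi(X_{i,j}-\mu_1)>A$.

For $i=1$, the exponential of this sum is a non-negative supermartingale starting at one. Ville's inequality gives $\Pr\{T_1<\infty\}\le e^{-A}$.

Next, list the scores of alternative 2 up to time $T_2$, then those of alternative 3 up to time $T_3$, and so on, continuing indefinitely with alternative $k$. Each listed score has conditional mean at least $I$ and lies in an interval of length $w$.

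Let $N=\lfloor(1-\varepsilon/2)B\rfloor$. If $\sum_{i\ge2}T_i>N$, the first $N$ listed scores sum to at most $k(A+\sup\psi)\le(1-\varepsilon)BI$. This is at least $\varepsilon BI/4$ below $NI$. The Azuma–Hoeffding inequality gives

$$
\Pr\Big\{\sum_{i\ge2}T_i>N\Big\}\le\exp\Big\{-\frac{\varepsilon^2BI^2}{8w^2}\Big\}. \tag{EC.3}
$$

Let $N'=\lceil\varepsilon B/2\rceil-1$. If $T_i>N'$ for a given $i\ge2$, its first $N'$ scores sum to at most $A\le cI$. This is at least $\varepsilon BI/4$ below $N'I$. So each of these $k-1$ events also obeys the bound in (EC.3).

Since $N+N'<B$ and $\varepsilon^2B=c\sqrt k$, inequality (4) yields (7). The final claim follows by letting $k\to\infty$ in (7) and in Lemma 1. ∎

### EC.1.8. Proof of Theorem 3

**Part (a).** Choose a positive $J'\in(J,I)$ and $\varepsilon\in(0,1/2)$ with $(1-2\varepsilon)J'>J$. Take $\delta$ from Lemma 2 for $J'$, and put $N=\lfloor(1-2\varepsilon)c\rfloor$. Let $\hat F_{i,n}$ be the empirical distribution of the first $n$ observations of alternative $i$. Set $U_i(n)=\infty$ for $n<N$, and otherwise

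$$
U_i(n)=\gamma-\delta+\inf\{\mu(Q):Q\in\mathcal M,\ \|\hat F_{i,n}-Q\|_\infty\le\delta\}.
$$

If $U_1(n)<\mu_1$, then $\hat F_{1,n}$ is $\delta$-misleading for $P_1$. Hence $\Pr\{T_1<\infty\}\le\sum_{n\ge N}e^{-nJ'}$ for large $c$.

For $i\ge2$, taking $Q=P_i$ and using (F4) gives $\Pr\{T_i>n\}\le2e^{-2n\delta^2}$ for all $n\ge N$. Thus $\mathrm E[e^{\delta^2(T_i-N)}]\le2$ for large $c$. By independence,

$$
\Pr\Big\{\sum_{i\ge2}(T_i-N)\ge\varepsilon B\Big\}\le2^ke^{-\delta^2\varepsilon ck}.
$$

Outside this event, $\max_{i\ge2}T_i+\sum_{i\ge2}T_i<kN+2\varepsilon B\le B$. Both probability bounds are $o(e^{-cJ})$ as $\min\{k,c\}\to\infty$, so (4) proves part (a).

**Part (b).** Fix $c$ and put $N=\lceil5c\rceil$. Let $Z_i$ be the pair consisting of $\min_{n\le N}U_i(n)$ and the priority of $i$, ordered lexicographically. For a distribution $G$, let $Z^G$ denote this pair for a stream from $G$, and put $W_G(z)=\Pr\{Z^G>z\}$.

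*Step 1: a lower bound on the error.* We claim that if $F\ll G$ and $\mu(F)>\mu(G)$, then as $k\to\infty$,

$$
e_{k,c}(F,G)\ge\Pr\{W_G(Z^F)>1/4\}-o(1). \tag{EC.4}
$$

Label the best alternative 1. To receive more than $N$ observations, it must be chosen at the sample size that attains the minimum in $Z_1$. At that moment, every $i$ with $Z_i>Z_1$ must already have more than $N$ observations. The budget does not allow this if more than $k/5$ such $i$ exist. Given $Z_1$, their number is binomial with parameters $k-1$ and $W_G(Z_1)$. Therefore

$$
\Pr\{n_1\le N\}\ge\Pr\{W_G(Z^F)>1/4\}-o(1).
$$

Let $Y$ be the likelihood ratio of $N$ observations under $F$ relative to $G$. Change measure to the configuration in which all alternatives have distribution $G$, and average over the position of the best. For every $y>0$,

$$
\Pr\{\text{the best is selected with at most }N\text{ observations}\}\le\frac yk+\mathrm E_G[Y\mathbf 1\{Y>y\}].
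$$

With $y=\sqrt k$, this tends to zero, which proves (EC.4).

*Step 2: a nearby distribution with a low mean.* For $L>2\gamma$, let $P_L$ be $P$ shifted down by $L$, and let

$$
Q=(1-2\gamma/L)P+(2\gamma/L)P_L.
$$

Then $Q$ has a positive density, finite variance and mean $-2\gamma<\mu(R)$. The inequality $\nu+x^2\le\nu+2(x+L)^2+2L^2$ gives $dP_L/dP\le(2+2L^2/\nu)^{(\nu+1)/2}$. By convexity,

$$
\mathrm{KL}(Q\|P)\le\eta_L:=\frac{\gamma(\nu+1)}{L}\log\Big(2+\frac{2L^2}{\nu}\Big),
$$

and $\eta_L\to0$ as $L\to\infty$.

*Step 3: comparing two configurations.* Take $Z^Q$ and $Z^R$ independent. They are almost surely unequal, so

$$
\mathrm E[W_Q(Z^R)]+\mathrm E[W_R(Z^Q)]=1.
$$

A variable in $[0,1]$ with mean at least $1/2$ exceeds $1/4$ with probability at least $1/3$. If the first expectation is at least $1/2$ for infinitely many $k$, then (EC.4) gives $\limsup_ke_{k,c}(R,Q)\ge1/3$. The hypothesis rules this out for all large $c$.

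Thus, for all large $c$ and then all large $k$, we have $\Pr\{W_R(Z^Q)>1/4\}\ge1/3$. This event depends only on $N$ observations and an independent priority. Data processing gives

$$
N\eta_L\ge\frac13\log\frac1{\Pr\{W_R(Z^P)>1/4\}}-\log2.
$$

Applying (EC.4) once more,

$$
\liminf_{k\to\infty}e_{k,c}(P,R)\ge\frac18\exp\{-3\lceil5c\rceil\eta_L\}.
$$

The upper limit of the exponent as $c\to\infty$ is therefore at most $15\eta_L$. Letting $L\to\infty$ completes the proof. ∎
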